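\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand\RR{\mathbb{R}}
\newcommand\NN{\mathbb{N}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\TT{\mathbb{T}}
\newcommand\Hilbert{\mathcal{H}}
\newcommand\Prob{\mathcal{P}}
\newcommand\Cont{\mathrm{C}}
\newcommand\ud{\,\mathrm{d}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Analysis of Lebesgue Constants of Regularized Learning and Kriging
for Every Continuous Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
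This article studies how much kernel ridge regression and kriging can amplify
bounded outputs when the inputs are arbitrary. It contains instability
theorems, a stability theorem, and a divergence theorem. In dimension at least
three, the worst-case Lebesgue constant at regularization parameter $\lambda$
has the exact order $\lambda^{-1/2}$ for \emph{every} continuous strictly
positive definite kernel, and the worst-case Lebesgue constant of
interpolation at $n$ points grows faster than $\sqrt n$. In dimension two, the
growth is faster than $\log(1/\lambda)$ for every kernel, and we construct a
kernel for which it is at most a power of $\log(1/\lambda)$. As a consequence,
in dimension at least two no kernel makes kriging consistent for all
continuous functions and all dense designs. This answers a question of Vazquez
and Bect in these dimensions. The proofs pass between point data and integral
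linear-functional data by means of sampling and compactness.
\end{abstract}

\section{Introduction}\label{sec:Intr}

In applications of kernel methods, the function that generates the outputs
seldom belongs to the reproducing kernel Hilbert space (RKHS) in use. Often it
is only known to be continuous, or uniformly close to a member of the RKHS.
The inputs may also be far from independent or evenly spread, for example when
an optimization algorithm selects them. The pointwise effect of a uniformly
small error in the outputs is then measured by the \emph{Lebesgue constant},
which is the norm of the learning operator on the continuous functions. It is
natural to look for a kernel whose Lebesgue constants are small for all
inputs.

Yakowitz and Szidarovszky \cite{YS1985} asserted that, for a large class of
kernels, kriging (kernel interpolation) converges for every continuous
function at every point of the closure of a bounded design. Vazquez and Bect
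\cite[Section 4]{VB2010} located a gap in the proof, showed that the assertion
amounts to a bound on the Lebesgue constants, and left the question open. For
a smooth kernel, two nearly coincident inputs already destroy such a bound.
Rough kernels behave differently: on an interval, the exponential and Brownian
bridge kernels have Lebesgue constant one for all inputs \cite{SZH2013}. The
difficulty is therefore to decide whether some multivariate kernel, however
rough or inhomogeneous, has bounded Lebesgue constants.

The known results concern particular kernels or particular inputs. Lin, Song,
and Zhang \cite{LSZ2019} showed that the Lebesgue constants of multivariate
exponential and Gaussian kernels can exceed one. For Sobolev kernels and $n$
quasi-uniform inputs, De Marchi and Schaback \cite{DMS2010} obtained the bound
$O(\sqrt n)$, and uniform bounds are available on compact manifolds
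\cite{HNW2010} and on intervals \cite{EVH2025}. For kernel ridge regression
with arbitrary inputs, the standard bound is $O(\lambda^{-1/2})$; see
Bogunovic and Krause \cite[Lemma 2]{BK2021}. Recently, Maran and
Szepesv\'ari \cite{MS2026} reduced it to a power of $\log(1/\lambda)$ for
certain periodic product kernels under the uniform distribution. They point
out that their analysis does not cover the skewed designs of online
optimization. We know of no earlier growing lower bound that applies to all
kernels.

One of our lemmas comes from the theory of regularized learning of Ye \cite{Ye2025}.
There, the inputs are arbitrary linear functionals in a predual space, and
their relative compactness upgrades pointwise convergence of risks to uniform
convergence on balls, with no independence assumption. In \cite{Ye2025} this
principle yields convergence theorems. Here it gives Lemma \ref{Lm:Transfer},
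which allows us to pass from smooth densities to arbitrary input
measures. We obtain the following picture of the worst-case Lebesgue
constant on $[0,1]^d$ as $\lambda\to0$. Its first row is classical.

\begin{center}
\begin{tabular}{c|c|c}
dimension & every kernel & a suitable kernel\\ \hline
$d=1$ & & at most $1$\\
$d=2$ & grows faster than $\log(1/\lambda)$ & at most a power of $\log(1/\lambda)$\\
$d\geq3$ & exact order $\lambda^{-1/2}$ & no improvement is possible
\end{tabular}
\end{center}

The lower bounds are Theorems \ref{Thm:Three} and \ref{Thm:Two}, which also
cover interpolation. The planar kernel is given in Theorem \ref{Thm:Upper}.
Theorem \ref{Thm:Div} is a divergence theorem in the spirit of Faber
\cite{Faber1914}, with the kernel arbitrary instead of the nodes, and
Corollary \ref{Cor:VB} answers the question of \cite{VB2010} for $d\geq2$.
Examples \ref{exa:Exp}--\ref{exa:Banach} show that the dimension, the
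continuity, and the Hilbert structure are all needed. The proofs are collected
in Section \ref{sec:Proofs}.

\section{Notations and Preliminaries}\label{sec:NotPre}

All function spaces are real, and $\NN_N:=\{1,\ldots,N\}$. Let
$\Omega:=[0,1]^d$. Sections \ref{sec:NotPre} and \ref{sec:RegLearn} remain
valid on any compact metric space, and we will also apply them on a torus.

\subsection{Kernels and Predual Spaces}

A \emph{kernel} always means a continuous, symmetric, strictly positive
definite function $K:\Omega\times\Omega\to\RR$. No stationarity, smoothness,
or universality is assumed. Let $\Hilbert$ be its RKHS, with inner product
$(\cdot,\cdot)$ and norm $\norm{\cdot}$. We write $K_x:=K(\cdot,x)$ and
$\kappa:=\max_{x}\norm{K_x}$. The space $\Hilbert$ is separable, and its
predual space is $\Hilbert_{\ast}=\Hilbert^{\ast}$. A finite signed measure
$\xi^{\ast}$ on $\Omega$ is regarded as a linear-functional input, with
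\[
\langle f,\xi^{\ast}\rangle:=\int f\ud\xi^{\ast},\qquad
\norm{\xi^{\ast}}_{\ast}=\Big\lVert\int K_x\ud\xi^{\ast}(x)\Big\rVert .
\]
Let $\Prob(\Omega)$ be the set of Borel probability measures on $\Omega$. For
$\mu\in\Prob(\Omega)$, let $T_\mu$ be the positive operator on $\Hilbert$
defined by $(T_\mu f,g)=\int fg\ud\mu$.

\subsection{Relative Compactness of Linear-functional Data}

The map $x\mapsto K_x$ is continuous, so $\{\delta_x:x\in\Omega\}$ is compact
in $\Hilbert_{\ast}$. By \cite[Lemma 2.1]{Ye2025}, a subset of a predual space
is relatively compact if and only if it is weakly* equicontinuous on the unit
ball. The argument of \cite[Proposition 3.1]{Ye2025} then gives the following
lemma.

\begin{lemma}\label{Lm:Transfer}
If $\mu_j\to\mu$ weakly in $\Prob(\Omega)$, then $T_{\mu_j}\to T_\mu$ in the
operator norm.
\end{lemma}

We also need a quantitative way to replace an integral functional by point
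evaluations. It is a form of Maurey's sampling argument with the
stratification of Makovoz \cite{Makovoz1996}.

\begin{lemma}\label{Lm:Sample}
There exist positive numbers $\varepsilon_n\to0$, depending only on $K$, with
the following property. Let $\nu$ be a probability measure concentrated on a
Borel set $D\subseteq\Omega\times\{\pm1\}$, and suppose that its first
marginal has no atoms. Then for any $n\in\NN$, there exist
$(x_1,\sigma_1),\ldots,(x_n,\sigma_n)\in D$ with pairwise distinct $x_i$ such
that
\[
\Big\lVert\frac1n\sum_{i=1}^n\sigma_iK_{x_i}
-\int\sigma K_x\ud\nu(x,\sigma)\Big\rVert^2\leq\frac{\varepsilon_n}{n}.
\]
\end{lemma}

\section{Regularized Learning and Lebesgue Constants}\label{sec:RegLearn}

For $\mu\in\Prob(\Omega)$, $\lambda>0$, and $y\in\Cont(\Omega)$, the
\emph{approximate solution} $S_\mu^\lambda y$ is the unique minimizer of
\begin{equation}\label{eq:RERM}
\inf_{f\in\Hilbert}\int\abs{f-y}^2\ud\mu+\lambda\norm{f}^2 .
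\end{equation}
For an \emph{empirical measure} $\mu=n^{-1}\sum_{i=1}^n\delta_{x_i}$,
Optimization \eqref{eq:RERM} is kernel ridge regression. For such $\mu$ we
also allow $\lambda=0$. Then $S_\mu^0y$ denotes the minimum-norm interpolant
of $y$ at $x_1,\ldots,x_n$, which is the kriging predictor. The
\emph{Lebesgue function} is
\[
L_\mu^\lambda(x):=\sup\left\{\abs{S_\mu^\lambda y(x)}:
y\in\Cont(\Omega),\ \norm{y}_\infty\leq1\right\}.
\]
Let $\Lambda_K(n,\lambda)$ be the supremum of $L_\mu^\lambda(x)$ over all
$x\in\Omega$ and all empirical measures $\mu$ of $n$ distinct points. For
$\lambda>0$, let
\[
\Lambda_K(\lambda):=\sup_{\mu\in\Prob(\Omega)}\sup_{x\in\Omega}
L_\mu^\lambda(x),
\]
so that $\Lambda_K(n,\lambda)\leq\Lambda_K(\lambda)$ for all $n$.

\begin{proposition}\label{Pro:Leb}
\begin{itemize}
\item[(a)] The function $L_\mu^\lambda$ is continuous, and
$\abs{S_\mu^\lambda y(x)}\leq L_\mu^\lambda(x)\max_{\operatorname{supp}\mu}\abs{y}$.
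\item[(b)] If $\lambda>0$, then
$L_\mu^\lambda(x)=\int\abs{(T_\mu+\lambda)^{-1}K_x}\ud\mu\leq\kappa/(2\sqrt\lambda)$.
\item[(c)] If $\lambda>0$, $\mu_j\to\mu$ weakly, and $g_j\to K_x$ in
$\Hilbert$, then
$\int\abs{(T_{\mu_j}+\lambda)^{-1}g_j}\ud\mu_j\to L_\mu^\lambda(x)$.
\item[(d)] Let $\lambda\geq0$, let $\mu$ be the empirical measure of
$x_1,\ldots,x_n$, and let $\xi^{\ast}:=n^{-1}\sum_{i}\sigma_i\delta_{x_i}$ with
$\abs{\sigma_i}\leq1$. Then every $f=\sum_{j=1}^Nc_jK_{z_j}$ satisfies
\[
\langle f,\xi^{\ast}\rangle^2\leq
\big(\lambda+\norm{\xi^{\ast}}_{\ast}^2\big)\,
\max_{i\in\NN_n}\abs{f(x_i)}\,
\sum_{j=1}^N\abs{c_j}L_\mu^\lambda(z_j).
\]
\end{itemize}
\end{proposition}

\begin{remark}
All our lower bounds come from (d). We place the inputs in two thin layers
where $f\approx\delta$ and $f\approx-\delta$, and give them the signs of $f$.
Then (d) produces a Lebesgue constant of order
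$\delta/(\lambda+\norm{\xi^{\ast}}_{\ast}^2)$. Nothing is known about the
modulus of continuity of $K$. However, the layers can be chosen as preimages
of slabs, and the smoothing property of the Radon transform then makes
$\norm{\xi^{\ast}}_{\ast}$ small for every kernel.
\end{remark}

\section{Theorems of Lebesgue Constants}\label{sec:Thm}

\subsection{Instability Theorems}

\begin{theorem}\label{Thm:Three}
Suppose that $d\geq3$. For every kernel $K$, there exists a $c>0$ such that
\[
\Lambda_K(n,\lambda)\geq\frac{c}{\sqrt{\lambda+\varepsilon_n/n}},
\quad\text{for all }n\in\NN\text{ and all }\lambda\in[0,1],
\]
where $\varepsilon_n\to0$ is given in Lemma \ref{Lm:Sample}. In particular,
\[
\text{(i) }\frac{c}{\sqrt\lambda}\leq\Lambda_K(\lambda)\leq
\frac{\kappa}{2\sqrt\lambda}\ \text{ for }\lambda\in(0,1],\qquad
\text{(ii) }\lim_{n\to\infty}\frac{\Lambda_K(n,0)}{\sqrt n}=\infty .
\]
\end{theorem}

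\begin{remark}
Gaussian process regression with a fixed noise variance $s^2$ corresponds to
$\lambda=s^2/n$. Its worst-case amplification therefore has the exact order
$\sqrt n$. Hence, for arbitrary designs in dimension $d\geq3$, the factor
$\sqrt n$ in \cite[Lemma 2]{BK2021} cannot be improved for any kernel. By
Proposition \ref{Pro:Leb} (c), $\Lambda_K(\lambda)$ is unchanged when $\mu$ is
restricted to measures with smooth positive densities. Thus, for $d\geq3$,
polylogarithmic bounds like those of \cite{MS2026} cannot hold uniformly over
such distributions, whichever kernel is used.
\end{remark}

\begin{theorem}\label{Thm:Two}
Suppose that $d=2$. For every kernel $K$,
\[
\frac{\Lambda_K(n,\lambda)}{\abs{\log(\lambda+1/n)}}\to\infty,
\quad\text{when }\lambda\geq0\text{ and }\lambda+1/n\to0 .
\]
In particular,
\[
\text{(i) }\lim_{\lambda\to0}\frac{\Lambda_K(\lambda)}{\log(1/\lambda)}=\infty,
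\qquad
\text{(ii) }\lim_{n\to\infty}\frac{\Lambda_K(n,0)}{\log n}=\infty .
\]
\end{theorem}

\subsection{Stability Theorem}

The logarithm in Theorem \ref{Thm:Two} (i) cannot be replaced by a positive
power of $1/\lambda$. For $j\in\ZZ$ and
$\boldsymbol{j}=(j_1,j_2)\in\ZZ^2$, let
\[
a_0(j):=\sum_{i=0}^\infty(i+1)\left(j^2-4^{i+1}\sin^2(2^{-i-1}j)\right),
\qquad a(\boldsymbol{j}):=1+a_0(j_1)+a_0(j_2),
\]
and let
\begin{equation}\label{eq:Ksharp}
K^{\sharp}(x,z):=\sum_{\boldsymbol{j}\in\ZZ^2}
\frac{\cos\left(\boldsymbol{j}\cdot(x-z)\right)}{a(\boldsymbol{j})}.
\end{equation}

\begin{theorem}\label{Thm:Upper}
The function $K^{\sharp}$ is a kernel on $[0,1]^2$, and there exist absolute
constants $A,C>0$ such that
\[
\Lambda_{K^{\sharp}}(\lambda)\leq C\log^{A+1}(2/\lambda),
\quad\text{for all }\lambda\in(0,1].
\]
\end{theorem}

\subsection{Divergence Theorem}

The unstable inputs can be assembled into one sequence with any prescribed
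limiting distribution.

\begin{theorem}\label{Thm:Div}
Suppose that $d\geq2$. Let $K$ be any kernel, let
$\mu_\infty\in\Prob(\Omega)$, and let $\lambda_n\geq0$ tend to $0$. Then there
exists a dense sequence $(x_n)$ of distinct points of $\Omega$ such that the
empirical measures $\mu_n$ of $x_1,\ldots,x_n$ have the following properties.
\begin{itemize}
\item[(i)] $\mu_n\to\mu_\infty$ weakly.
\item[(ii)] For every $y$ in a dense $G_\delta$ subset of $\Cont(\Omega)$, the
points $x$ with $\sup_n\abs{S_{\mu_n}^{\lambda_n}y(x)}=\infty$ form a dense
$G_\delta$ subset of $\Omega$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{Cor:VB}
Let $d\geq2$ and let $K$ be any continuous strictly positive definite
covariance function on $\RR^d$. There exist a bounded sequence $(x_n)$ of
distinct points, a point $x$ in its closure, and a $y\in\Cont(\RR^d)$ such
that the kriging predictions of $y(x)$ from $y(x_1),\ldots,y(x_n)$ are
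unbounded.
\end{corollary}

\begin{remark}
The covariance functions in the assertion of \cite{YS1985}, as recorded in
\cite[Claim 1]{VB2010}, have almost everywhere positive spectral densities.
They are therefore strictly positive definite, and for $d\geq2$ the assertion
fails for each of them. Theorem \ref{Thm:Div} also complements
\cite[Theorem 4.8]{Ye2025}. If $\mu_\infty$ has full support and the
$\lambda_n$ are positive and decreasing, that theorem gives convergence along
the very same inputs for every $y\in\Hilbert$.
\end{remark}

\section{Proofs of Theorems}\label{sec:Proofs}

We start with the two lemmas of Section \ref{sec:NotPre}.

\begin{proof}[{\bf Proof of Lemma \ref{Lm:Transfer}}]
Let $R_j(f):=\int f^2\ud\mu_j=(T_{\mu_j}f,f)$. For $f,g$ in the unit ball,
\[
\abs{R_j(f)-R_j(g)}\leq2\kappa\sup_{x\in\Omega}\abs{\langle f-g,\delta_x\rangle}.
\]
By \cite[Lemma 2.1]{Ye2025}, the family $\{R_j\}$ is weakly* equicontinuous on
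this weakly* compact ball. It converges pointwise to $(T_\mu f,f)$, so it
converges uniformly. Since $T_{\mu_j}-T_\mu$ is self-adjoint, its norm tends
to zero.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{Lm:Sample}}]
Let $r>0$. By compactness, $\Omega\times\{\pm1\}$ has a partition into
finitely many Borel cells $C_1,\ldots,C_{N(r)}$, each of which is mapped by
$(x,\sigma)\mapsto\sigma K_x$ into a ball of radius $r$. Divide $[0,1]$ into
consecutive intervals $J_l$ of lengths $\nu(C_l)$, and also into $n$ intervals
$I_i$ of length $1/n$. Ignoring null cells, define the probability measures
\[
\nu_i:=n\sum_l\abs{I_i\cap J_l}\,\nu(\,\cdot\mid C_l),\quad i\in\NN_n .
\]
Then $\nu=n^{-1}\sum_i\nu_i$, and all but at most $N(r)$ of the $\nu_i$ are
concentrated on one cell. Draw $(x_i,\sigma_i)$ independently from $\nu_i$.
Almost surely these pairs lie in $D$ and the $x_i$ are distinct. Adding the
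variances, the expected squared error is at most
$(nr^2+N(r)\kappa^2)/n^2$. Hence we may take
$\varepsilon_n:=1/n+\inf_{r>0}\left(r^2+N(r)\kappa^2/n\right)$, which tends to
zero.
\end{proof}

\subsection{Proofs of Characteristics of $L_\mu^\lambda$}

\begin{proof}[{\bf Proof of Proposition \ref{Pro:Leb}}]
Let $\lambda>0$. The minimizer $g=S_\mu^\lambda y$ is characterized by
\begin{equation}\label{eq:Euler}
\int(y-g)v\ud\mu=\lambda(g,v),\quad\text{for all }v\in\Hilbert .
\end{equation}
The choice $v=u_x:=(T_\mu+\lambda)^{-1}K_x$ gives $g(x)=\int yu_x\ud\mu$.
This proves (a) and the identity in (b). The inequality in (b) follows from
\[
\int u_x^2\ud\mu=\left(T_\mu(T_\mu+\lambda)^{-2}K_x,K_x\right)
\leq\frac{\kappa^2}{4\lambda}.
\]
If $\lambda=0$, then $L_\mu^0$ is the sum of the absolute values of the
cardinal functions, and (a) holds again.

In (c), Lemma \ref{Lm:Transfer} shows that
$(T_{\mu_j}+\lambda)^{-1}g_j\to u_x$ in $\Hilbert$, hence uniformly. Since
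$\int\abs{u_x}\ud\mu_j\to\int\abs{u_x}\ud\mu$, (c) follows.

For (d), let $g:=S_\mu^\lambda f$. If $\lambda>0$, then Equation
\eqref{eq:Euler} with $y=f$ and $v=f-g$ gives
\[
\lambda^{-1}\int(f-g)^2\ud\mu+\norm{g}^2=(g,f).
\]
By the Cauchy--Schwarz inequality,
\[
\abs{\langle f,\xi^{\ast}\rangle}
\leq\Big(\int(f-g)^2\ud\mu\Big)^{1/2}+\norm{\xi^{\ast}}_{\ast}\norm{g}
\leq\big(\lambda+\norm{\xi^{\ast}}_{\ast}^2\big)^{1/2}(g,f)^{1/2}.
\]
If $\lambda=0$, the same bound holds because $g$ is an orthogonal projection
of $f$ that agrees with $f$ at the inputs. Finally,
$(g,f)=\sum_jc_jg(z_j)$, and (a) bounds each $\abs{g(z_j)}$.
\end{proof}

\subsection{Proofs of Instability Theorems}

We first build coordinates from finitely many kernel sections. We use
Lebesgue's covering theorem \cite[Chapter IV]{HW1941}: if no member of a
finite open cover of a $d$-dimensional cube meets two opposite faces, then
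some point lies in at least $d+1$ members. The shifted grid in the next proof
is the classical device behind N\"obeling's spaces.

\begin{lemma}\label{Lm:Coord}
Let $k\in\NN_d$, let $U\subseteq\Omega$ be nonempty and open, and let
$B\subseteq\Omega$ be finite. Let $V$ be the space of functions in
$\operatorname{span}\{K_z:z\in U\}$ that vanish on $B$. There exist a closed
cube $Q\subseteq U$ and $f_0,\ldots,f_k\in V$ such that $1\leq f_0\leq2$ on
$Q$, and
\[
F:=(f_1/f_0,\ldots,f_k/f_0)
\]
maps $Q$ onto a subset of the unit ball of $\RR^k$ of positive Lebesgue
measure.
\end{lemma}

\begin{proof}
Let $W:=\operatorname{span}\{K_z:z\in U\}$. By strict positive definiteness, a
finitely supported measure on $U$ is determined by its action on $W$. If it
annihilates $V$, then this action is a linear combination of the functionals
$\delta_b$, $b\in B$. Such annihilating measures therefore form a
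finite-dimensional space, and they are all supported in one finite set $Z$.

Take a closed $d$-dimensional cube $Q\subseteq U\setminus Z$. Evaluations at
distinct points of $Q$ are linearly independent on $V$. Choose $f_0\in V$ with
value $3/2$ at the center of $Q$, and shrink $Q$ so that $1\leq f_0\leq2$ on
it. The ratios $f/f_0$, $f\in V$, separate the points of $Q$. By compactness
and scaling, there exist such ratios $g_1,\ldots,g_N$, with $N\geq k$, for
which
\begin{equation}\label{eq:Faces}
\max_{j\in\NN_N}\abs{g_j(x)-g_j(x')}\geq1,
\quad\text{whenever }x,x'\text{ lie on opposite faces of }Q .
\end{equation}

Assume that every $k$ of these ratios map $Q$ onto a null set. Then for almost
every $s\in\RR^N$, and simultaneously for all $x\in Q$, at most $k-1$ of the
numbers
\[
r_j(x):=\operatorname{dist}\left(g_j(x)-s_j,\ZZ\right),\quad j\in\NN_N,
\]
vanish. Fix such an $s$. For $J\subseteq\NN_N$ with $\abs{J}\leq k-1$, let
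\[
O_J:=\Big\{x\in Q:\max_{j\in J}r_j(x)<\min_{j\notin J}r_j(x)\Big\},
\quad\text{where }\max\emptyset:=0 .
\]
These open sets cover $Q$, because $x\in O_J$ for $J=\{j:r_j(x)=0\}$. Two of
them with different index sets of the same cardinality are disjoint. Thus,
each point lies in at most $k$ of them.

On $O_J$, the function $g_j-s_j$ avoids $\ZZ+1/2$ if $j\in J$, and avoids
$\ZZ$ if $j\notin J$. Hence $O_J$ splits into finitely many disjoint open
sets, on each of which every $g_j$ stays in an open interval of length one. By
Equation \eqref{eq:Faces}, none of these pieces meets two opposite faces.
Since $k\leq d$, this contradicts Lebesgue's covering theorem. Therefore, some
$k$ ratios have an image of positive measure, and scaling puts this image in
the unit ball.
\end{proof}

The next lemma is a vector-valued form of the smoothing estimate for the Radon
transform \cite[Section II.5]{Natterer1986}. Let
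$\chi:=\mathbf{1}_{[1,2]}-\mathbf{1}_{[-2,-1]}$, and let $\mathrm{d}\theta$ be
the surface measure on the sphere $\mathbb{S}^{k-1}$.

\begin{lemma}\label{Lm:Radon}
Let $G:\RR^k\to\Hilbert$ be bounded, Borel, and compactly supported. For
$\delta>0$, let
\[
G_\delta(\theta,t):=\frac1\delta\int_{\RR^k}
\chi\Big(\frac{\theta\cdot p-t}{\delta}\Big)G(p)\ud p,\qquad
\omega(\delta):=\int_{\mathbb{S}^{k-1}}\int_{\RR}
\norm{G_\delta(\theta,t)}^2\ud t\ud\theta .
\]
If $k=3$, then $\sup_{\delta>0}\delta^{-2}\omega(\delta)<\infty$. If $k=2$,
then $\int_0^\infty\delta^{-2}\omega(\delta)\ud\delta<\infty$.
\end{lemma}

\begin{proof}
The Fourier transform of $G_\delta(\theta,\cdot)$ at $r\in\RR$ is
$\hat\chi(-\delta r)\hat G(r\theta)$. Plancherel's theorem, applied to the
coordinates in an orthonormal basis of $\Hilbert$, and polar coordinates give
\[
\omega(\delta)=\frac1\pi\int_{\RR^k}\abs{\hat\chi(\delta\abs{\zeta})}^2
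\abs{\zeta}^{1-k}\norm{\hat G(\zeta)}^2\ud\zeta,
\qquad\int_{\RR^k}\norm{\hat G(\zeta)}^2\ud\zeta<\infty .
\]
Moreover,
$\abs{\hat\chi(r)}=2\abs{\int_1^2\sin(rs)\ud s}\leq\min\{3\abs{r},2\}$. This
proves the case $k=3$. The case $k=2$ follows from Tonelli's theorem and
\[
\int_0^\infty\frac{\abs{\hat\chi(\delta\abs{\zeta})}^2}{\delta^2}\ud\delta
=\abs{\zeta}\int_0^\infty\frac{\abs{\hat\chi(r)}^2}{r^2}\ud r
\leq12\abs{\zeta}.\qedhere
\]
\end{proof}

We now construct the unstable inputs. The sets $U$ and $B$ are needed only for
Theorem \ref{Thm:Div}.

\begin{lemma}\label{Lm:Main}
Let $d\geq2$, let $U\subseteq\Omega$ be nonempty and open, and let
$B\subseteq\Omega$ be finite. There exists a function
$\Gamma:(0,\infty)\to(0,\infty)$ with the following properties.
\begin{itemize}
\item[(a)] $\Gamma(\eta)/\log(1/\eta)\to\infty$ when $\eta\to0$. If $d\geq3$,
then $\Gamma(\eta)\geq c\min\{\eta^{-1/2},\eta^{-1}\}$ for a $c>0$.
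\item[(b)] For any $m\in\NN$ and $\lambda\geq0$, there exist an open set
$O\supseteq B$ and distinct $x_1,\ldots,x_m\in\Omega\setminus O$ such that
\[
\sup_{z\in U}L_\mu^\lambda(z)\geq
\Big(\frac mn\Big)^2\,\Gamma\Big(\lambda+\frac{\varepsilon_m}{m}\Big)
\]
whenever $n\geq m$ and $\mu$ is the empirical measure of $x_1,\ldots,x_m$
together with any $n-m$ points of $O$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $k:=\min\{d,3\}$, take $Q,f_0,\ldots,f_k,F$ from Lemma \ref{Lm:Coord}, and
let $E:=F(Q)$. A continuous surjection between compact metric spaces has a
Borel right inverse \cite{FM1943}. Let $\gamma:E\to Q$ be such an inverse of
$F$. We apply Lemma \ref{Lm:Radon} to $G(p):=K_{\gamma(p)}$ for $p\in E$,
extended by zero outside $E$.

We first choose the layers. Fix $\delta\in(0,1]$, and let
\[
M(\theta,t):=\frac1\delta\int_E
\Big\lvert\chi\Big(\frac{\theta\cdot p-t}{\delta}\Big)\Big\rvert\ud p .
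\]
Then $\int M(\theta,t)\ud t=2\abs{E}$, and $M(\theta,t)=0$ for $\abs{t}>3$.
The Cauchy--Schwarz inequality gives
$\iint M^2\ud t\ud\theta\geq\abs{E}^2$. Hence there exists a pair
$(\theta,t)$ with
\begin{equation}\label{eq:GoodPlane}
M(\theta,t)>0,\qquad
\norm{G_\delta(\theta,t)}^2\leq\abs{E}^{-2}\omega(\delta)M(\theta,t)^2 .
\end{equation}
Otherwise, integration over $\{M>0\}$ would give
$\omega(\delta)>\omega(\delta)$. For this pair, let
\[
f:=\theta_1f_1+\cdots+\theta_kf_k-tf_0 .
\]
The function $f$ vanishes on $B$, and $f=f_0\,(\theta\cdot F-t)$ on $Q$. Since
$\abs{\theta}=1$ and $\abs{t}\leq3$, we have $f=\sum_jc_jK_{z_j}$ with
$z_j\in U$ and $\sum_j\abs{c_j}\leq C_0$, where $C_0$ depends only on
$f_0,\ldots,f_k$.

Next, we pass to point data. Let $\sigma(p):=\chi((\theta\cdot p-t)/\delta)$.
Let $\nu$ be the image of the uniform distribution on
$\{p\in E:\sigma(p)\neq0\}$ under $p\mapsto(\gamma(p),\sigma(p))$. Its first
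marginal has no atoms because $\gamma$ is injective. It is concentrated on
\[
D:=\{(x,\sigma):\delta\leq\sigma f(x)\leq4\delta\},
\]
and $\int\sigma K_x\ud\nu=G_\delta(\theta,t)/M(\theta,t)$. By Lemma
\ref{Lm:Sample} and Equation \eqref{eq:GoodPlane}, there exist
$(x_i,\sigma_i)\in D$, $i\in\NN_m$, with distinct $x_i$ such that
\[
\Big\lVert\frac1m\sum_{i=1}^m\sigma_i\delta_{x_i}\Big\rVert_{\ast}^2
\leq\frac{2\omega(\delta)}{\abs{E}^2}+\frac{2\varepsilon_m}{m}.
\]
Let $O:=\{x\in\Omega:\abs{f(x)}<\delta\}$, take any $x_{m+1},\ldots,x_n\in O$,
and put $\sigma_i:=0$ for $i>m$. The functional
$\xi^{\ast}:=n^{-1}\sum_{i}\sigma_i\delta_{x_i}$ obeys the same norm bound.
Also, $\langle f,\xi^{\ast}\rangle\geq m\delta/n$ and
$\max_i\abs{f(x_i)}\leq4\delta$. With $\eta:=\lambda+\varepsilon_m/m$,
Proposition \ref{Pro:Leb} (d) yields
\begin{equation}\label{eq:Lower}
\sup_{z\in U}L_\mu^\lambda(z)\geq
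\Big(\frac mn\Big)^2\frac{\delta}{C\left(\eta+\omega(\delta)\right)},
\end{equation}
where $C$ depends only on $C_0$ and $\abs{E}$.

Finally, we choose $\delta=\delta_\eta$ as a function of $\eta$ and define
$\Gamma(\eta):=\delta_\eta/\big(C(\eta+\omega(\delta_\eta))\big)$, so that (b)
holds. If $\eta\geq1$, let $\delta_\eta:=1$. If $\eta<1$ and $k=3$, let
$\delta_\eta:=\sqrt\eta$; then (a) follows from Lemma \ref{Lm:Radon}. If
$\eta<1$ and $k=2$, we average over $[\eta^{1/2},\eta^{1/4}]$ with respect to
$\mathrm{d}\delta/\delta$. This gives a $\delta_\eta$ in that interval with
\[
\frac{\eta+\omega(\delta_\eta)}{\delta_\eta}\leq
\frac{4}{\log(1/\eta)}
\bigg(\eta^{1/2}+\int_0^{\eta^{1/4}}\frac{\omega(\delta)}{\delta^2}\ud\delta\bigg).
\]
By Lemma \ref{Lm:Radon}, the last factor tends to zero with $\eta$. This
proves (a).
\end{proof}

\begin{proof}[{\bf Proofs of Theorems \ref{Thm:Three} and \ref{Thm:Two}}]
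Lemma \ref{Lm:Main} with $U=\Omega$, $B=\emptyset$, and $m=n$ gives
\[
\Lambda_K(n,\lambda)\geq\Gamma(\lambda+\varepsilon_n/n).
\]
Let $d\geq3$. The numbers $\lambda+\varepsilon_n/n$ are bounded for
$\lambda\leq1$, so Lemma \ref{Lm:Main} (a) proves the main inequality of
Theorem \ref{Thm:Three}. Letting $n\to\infty$ and using Proposition
\ref{Pro:Leb} (b), we obtain (i). Taking $\lambda=0$, we obtain (ii).

Let $d=2$. Since $\varepsilon_n\leq1$ for large $n$, Lemma \ref{Lm:Main} (a)
proves the main assertion of Theorem \ref{Thm:Two}. The choices
$n=\lceil1/\lambda\rceil$ and $\lambda=0$ give (i) and (ii), respectively.
\end{proof}

\subsection{Proof of Stability Theorem}

We work on the torus $\TT^2:=(\RR/2\pi\ZZ)^2$, which contains $[0,1]^2$.
Unmarked integrals are taken over $\TT^2$ with its normalized Haar measure.

The factor $j^2-4^{i+1}\sin^2(2^{-i-1}j)$ in $a_0(j)$ lies between $0$ and
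$4^{-i}j^4/12$. It is at least $3j^2/4$ when $2^{i+2}\leq\abs{j}$. Therefore,
\begin{equation}\label{eq:Symbol}
c\,(1+\abs{\boldsymbol{j}}^2)\log^2(2+\abs{\boldsymbol{j}})
\leq a(\boldsymbol{j})\leq C(1+\abs{\boldsymbol{j}}^4).
\end{equation}
The coefficients in Equation \eqref{eq:Ksharp} are thus positive and summable,
and $K^{\sharp}$ is a kernel on $\TT^2$. In this subsection, $\Hilbert$ is its
RKHS on $\TT^2$, with
$\norm{f}^2=\sum a(\boldsymbol{j})\abs{\hat f(\boldsymbol{j})}^2$. It contains
$\Cont^{1,1}(\TT^2)$ by Equation \eqref{eq:Symbol}. For a coordinate vector
$e\in\{e_1,e_2\}$, let $\Delta_if(x):=f(x+2^{-i}e)-f(x)$. Parseval's identity
shows that, for $f,g\in\Cont^{1,1}(\TT^2)$,
\begin{equation}\label{eq:Inner}
(f,g)=\int fg+\sum_{e}\sum_{i=0}^\infty(i+1)
\Big(\int\partial_ef\,\partial_eg-4^i\int\Delta_if\,\Delta_ig\Big).
\end{equation}

We will test the equation of the weight function with a substitute for its
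sign, as in the $L^1$ theory of Brezis and Strauss \cite{BS1973}, and use the
change of variable of the Stroock--Varopoulos inequality
\cite{Varopoulos1985}. The negative terms in Equation \eqref{eq:Inner} create
an error, which the next lemma controls. It is related to the estimates of
Bourdaud and Meyer \cite{BM1991} for truncations in Sobolev spaces of order
less than $3/2$. Let
\[
P(\alpha,\beta):=\frac{(\beta-\alpha)^2}{\sqrt{\alpha^2+\beta^2}},
\qquad P(0,0):=0 .
\]

\begin{lemma}\label{Lm:Hardy}
Fix $e$ and $v\in\Cont^{1,1}(\TT^2)$, and let
\[
E_i:=\int(\partial_ev)^2-4^i\int(\Delta_iv)^2,\qquad
q_i:=4^i\int P\big(v(x),v(x+2^{-i}e)\big)^2\ud x .
\]
There exists an absolute constant $C_1\geq1$ such that
\[
\sum_{i=0}^\infty(i+1)^2q_i\leq C_1\Big(q_0+\sum_{i=0}^\infty(i+1)E_i\Big).
\]
\end{lemma}

\begin{proof}
In polar coordinates, $P=r(1-\sin2\vartheta)$, so $\abs{\nabla P}^2\leq8$ and
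$P$ is $3$-Lipschitz. We claim that the midpoint $m:=(\alpha+\beta)/2$
satisfies
\begin{equation}\label{eq:Midpoint}
2P(\alpha,m)^2+2P(m,\beta)^2\leq\tfrac45P(\alpha,\beta)^2 .
\end{equation}
By homogeneity and symmetry, we may take $\alpha=m-1$ and $\beta=m+1$. The
claim then reads
\[
\frac{8m^2+4}{4m^4+1}\leq\frac{32}{5(m^2+1)},
\quad\text{that is,}\quad22m^4-15m^2+3\geq0,
\]
which holds because $15^2<4\cdot22\cdot3$.

Let $v_0,v_1,v_2$ be the values of $v$ at $x$, $x+2^{-i-1}e$, and $x+2^{-i}e$.
By translation invariance,
\[
s_i:=E_i-E_{i+1}=4^i\int(v_0-2v_1+v_2)^2,\qquad
q_{i+1}=4^i\int\big(2P(v_0,v_1)^2+2P(v_1,v_2)^2\big).
\]
Replacing $v_1$ by $(v_0+v_2)/2$ changes each value of $P$ by at most
$\frac32\abs{v_0-2v_1+v_2}$. Thus, Minkowski's inequality and Equation
\eqref{eq:Midpoint} give
\[
\sqrt{q_{i+1}}\leq0.9\sqrt{q_i}+3\sqrt{s_i}.
\]
The numbers $X_i:=(i+20)\sqrt{q_i}$ therefore satisfy
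$X_{i+1}\leq0.95X_i+63(i+1)\sqrt{s_i}$. We take Euclidean norms of finite
initial segments and absorb the first term on the right. This gives
\[
0.05\Big(\sum_iX_i^2\Big)^{1/2}\leq
20\sqrt{q_0}+63\Big(\sum_i(i+1)^2s_i\Big)^{1/2}.
\]
Since $E_i\to0$, we have $E_i=\sum_{l\geq i}s_l$. Hence
$\sum_i(i+1)^2s_i\leq2\sum_i(i+1)E_i$, and the lemma follows.
\end{proof}

We fix the absolute constants
\[
A:=1024\,C_1,\qquad M:=K^{\sharp}(0,0)\geq1,\qquad R:=(M+1)\exp(A+1).
\]
For $\lambda\in(0,1]$ and $\abs{\alpha}\leq M$, let
\[
\ell(\alpha):=\log\frac{R}{\abs{\alpha}+\lambda},\quad
w(\alpha):=\frac{\ell(\alpha)^{-A-1}}{\abs{\alpha}+\lambda},\quad
\varphi(\alpha):=\int_0^\alpha w(s)\ud s,\quad
\psi(\alpha):=\int_0^\alpha\sqrt{w(s)}\ud s .
\]
Since $\ell\geq A+1$, the positive even Lipschitz function $w$ is
nonincreasing on $[0,M]$. The functions $(\alpha+\lambda)w(\alpha)$ and
$\alpha w(\alpha)$ are nondecreasing there. Integration gives
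$\abs{\varphi}\leq\ell^{-A}/A\leq1$.

\begin{lemma}\label{Lm:Test}
There exists an absolute constant $C_2>0$ such that
$(h,\varphi(h))\geq-C_2$ for all $\lambda\in(0,1]$ and all
$h\in\Cont^\infty(\TT^2)$ with $\norm{h}_\infty\leq M$.
\end{lemma}

\begin{proof}
Define the symmetric function
\[
\Theta(\alpha,\beta):=(\beta-\alpha)\big(\varphi(\beta)-\varphi(\alpha)\big)
-\big(\psi(\beta)-\psi(\alpha)\big)^2 .
\]
We first prove that
\begin{equation}\label{eq:Defect}
\Theta(\alpha,\beta)\leq\frac{256\,\ell(\beta)}{A}
P\big(\psi(\alpha),\psi(\beta)\big)^2,
\quad\text{for }\abs{\alpha}\leq\abs{\beta}\leq M .
\end{equation}
By oddness, we may assume that $\beta>0$ and $\alpha<\beta$. We have
$w\geq w(\beta)$ on $[-\beta,\beta]$, and $w(s)\leq\beta w(\beta)/s$ on
$(0,\beta]$. Thus,
$\psi(\beta)-\psi(\alpha)\geq(\beta-\alpha)\sqrt{w(\beta)}$ and
$\abs{\psi(\alpha)}\leq\psi(\beta)\leq2\beta\sqrt{w(\beta)}$, so that
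\begin{equation}\label{eq:Plower}
Y:=\frac{(\beta-\alpha)^4w(\beta)}{\beta^2}
\leq8P\big(\psi(\alpha),\psi(\beta)\big)^2 .
\end{equation}
Suppose that $\alpha\geq\beta/2$. The number
$\Theta(\alpha,\beta)/(\beta-\alpha)^2$ is the variance of $\sqrt w$ under the
uniform distribution on $[\alpha,\beta]$. The oscillation of $\sqrt w$ there
is at most
$\sqrt{w(\beta)}(\sqrt{\beta/\alpha}-1)\leq\sqrt{w(\beta)}(\beta-\alpha)/\beta$.
Hence $\Theta(\alpha,\beta)\leq Y$.

Suppose that $\alpha<\beta/2$. We have
$\varphi(\beta)\leq2\beta w(\beta)\ell(\beta)/A$. For $\beta\geq\lambda$, this
follows from
$\varphi(\beta)\leq\ell(\beta)^{-A}/A=(\beta+\lambda)w(\beta)\ell(\beta)/A$.
For $\beta\leq\lambda$, it follows from
$\varphi(\beta)\leq\beta w(0)\leq2\beta w(\beta)$. Therefore,
\[
\Theta(\alpha,\beta)\leq2(\beta-\alpha)\varphi(\beta)
\leq\frac{16(\beta-\alpha)^4\varphi(\beta)}{\beta^3}
\leq\frac{32\,\ell(\beta)}{A}Y .
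\]
In both cases, Equation \eqref{eq:Plower} gives Equation \eqref{eq:Defect}.

Now fix $e$ and let $v:=\psi(h)$. Both $v$ and $\varphi(h)$ belong to
$\Cont^{1,1}(\TT^2)$, and $\partial_eh\,\partial_e\varphi(h)=(\partial_ev)^2$.
In the notation of Lemma \ref{Lm:Hardy}, the direction $e$ contributes
\begin{equation}\label{eq:Direction}
\sum_{i=0}^\infty(i+1)\Big(E_i-4^i\int\Theta_i\Big),
\quad\text{where }\Theta_i(x):=\Theta\big(h(x),h(x+2^{-i}e)\big),
\end{equation}
to $(h,\varphi(h))$ in Equation \eqref{eq:Inner}. For $i<\log R$, we use
$\Theta_i\leq4M$. Let $i\geq\log R$, and let $\beta$ be the one of $h(x)$ and
$h(x+2^{-i}e)$ with the larger modulus. If $\abs{\beta}<8^{-i}$, then
$\Theta_i(x)\leq4\cdot8^{-i}$. Otherwise $\ell(\beta)\leq\log R+3i\leq4i$, and
we use Equation \eqref{eq:Defect}. Summing these bounds and applying Lemma
\ref{Lm:Hardy}, we obtain
\[
\sum_i(i+1)4^i\int\Theta_i\leq C+\frac{1024}{A}\sum_i(i+1)^2q_i
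\leq C+q_0+\sum_i(i+1)E_i,
\]
where $C$ is absolute. The last sum is finite because $v\in\Hilbert$. Also,
$q_0\leq8\psi(M)^2\leq32M^2w(M)\leq32M$. Hence the sum in Equation
\eqref{eq:Direction} is at least $-C-32M$. Since $h\varphi(h)\geq0$, we may
take $C_2:=2C+64M$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{Thm:Upper}}]
Let $\mu\in\Prob(\TT^2)$ have a smooth density $\varrho$, and let $\varrho_0$
be another smooth probability density. Let
\[
g:=\int K^{\sharp}_z\,\varrho_0(z)\ud z,\qquad
h:=\lambda(T_\mu+\lambda)^{-1}g .
\]
Then $\norm{h}\leq\norm{g}\leq\sqrt M$, so $\norm{h}_\infty\leq M$. Moreover,
\begin{equation}\label{eq:Weight}
\int hf\ud\mu=\lambda\int f\varrho_0-\lambda(h,f),
\quad\text{for all }f\in\Hilbert .
\end{equation}
This says that the numbers $a(\boldsymbol{j})\hat h(\boldsymbol{j})$ are the
Fourier coefficients of $\varrho_0-\varrho h/\lambda$. By Equation
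\eqref{eq:Symbol}, $h\in W^{r,2}$ implies $h\in W^{r+2,2}$ for every
$r\geq0$. Thus, $h$ is smooth.

We take $f=\varphi(h)$ in Equation \eqref{eq:Weight}. Lemma \ref{Lm:Test}
gives $\int h\varphi(h)\ud\mu\leq(1+C_2)\lambda$. The integrand is
nonnegative, and it is at least $\abs{h}\varphi(\lambda)$ where
$\abs{h}\geq\lambda$. Since
$\varphi(\lambda)\geq\lambda w(\lambda)=\frac12\ell(\lambda)^{-A-1}$,
\[
\int\abs{(T_\mu+\lambda)^{-1}g}\ud\mu=\frac1\lambda\int\abs{h}\ud\mu
\leq1+2(1+C_2)\log^{A+1}\frac{R}{2\lambda}.
\]
For arbitrary $\mu\in\Prob(\TT^2)$ and $x\in\TT^2$, we mollify $\mu$ and
$\delta_x$. The corresponding functions $g$ tend to $K_x^{\sharp}$ in
$\Hilbert$, so Proposition \ref{Pro:Leb} (c) gives the same bound for
$L_\mu^\lambda(x)$.

Finally, the RKHS on $[0,1]^2$ consists of the restrictions of members of
$\Hilbert$, with the norm of the smallest extension. Hence, for $\mu$
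supported in the square, the approximate solutions on the square are the
restrictions of those on the torus. The bound therefore holds on $[0,1]^2$.
\end{proof}

\subsection{Proof of Divergence Theorem}

\begin{proof}[{\bf Proof of Theorem \ref{Thm:Div}}]
Choose a dense sequence $(b_i)$ in $\Omega$ whose empirical measures converge
weakly to $\mu_\infty$. For instance, insert a dense sequence at sparse
positions of a typical independent sample from $\mu_\infty$. Let $(U_j)$ list
a countable base of nonempty open sets of $\Omega$, with each set repeated
infinitely often.

We construct the inputs in stages, starting from $n_0:=0$. Given distinct
$x_1,\ldots,x_{n_{j-1}}$, apply Lemma \ref{Lm:Main} with $U:=U_j$ and
\[
B:=\{x_1,\ldots,x_{n_{j-1}},b_1,\ldots,b_j\}.
\]
For $m\in\NN$, let $n_j:=n_{j-1}+(j+1)m$. When $m\to\infty$, we have
$m/n_j\to1/(j+1)$ and $\lambda_{n_j}+\varepsilon_m/m\to0$. Thus, we can fix
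$m$ so large that
\[
(m/n_j)^2\,\Gamma(\lambda_{n_j}+\varepsilon_m/m)>j .
\]
Lemma \ref{Lm:Main} (b), with $\lambda=\lambda_{n_j}$, supplies an open set
$O\supseteq B$ and $m$ points outside $O$. For each of these $m$ points, we
append a block of length $j+1$. The block consists of that point and, for each
$i\in\NN_j$, a new point of $O$ within distance $1/j$ of $b_i$. All inputs
remain distinct, and
\begin{equation}\label{eq:Stage}
\sup_{z\in U_j}L_{\mu_{n_j}}^{\lambda_{n_j}}(z)>j .
\end{equation}

The resulting sequence is dense. For any $y\in\Cont(\Omega)$, the average of
$y$ over a block of stage $j$ tends to $\int y\ud\mu_\infty$ when
$j\to\infty$, uniformly over these blocks. An unfinished block is negligible
because $n_{j-1}\geq j(j-1)/2$. This proves (i).

By Equation \eqref{eq:Stage} and Proposition \ref{Pro:Leb} (a), the set
$\{x:\sup_nL_{\mu_n}^{\lambda_n}(x)>r\}$ is open and dense for every
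$r\in\NN$. By Baire's theorem, there exists a countable dense set
$D_0\subseteq\Omega$ on which $\sup_nL_{\mu_n}^{\lambda_n}=\infty$. For each
$x\in D_0$, the Banach--Steinhaus theorem shows that
$\sup_n\abs{S_{\mu_n}^{\lambda_n}y(x)}=\infty$ for all $y$ in a dense
$G_\delta$ subset of $\Cont(\Omega)$. The intersection of these countably many
subsets is again a dense $G_\delta$ set. For $y$ in it, the points of
unboundedness form a $G_\delta$ set that contains $D_0$. This proves (ii).
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{Cor:VB}}]
Apply Theorem \ref{Thm:Div} with $\lambda_n=0$ to the restriction of $K$ to
$\Omega$, and extend $y$ continuously to $\RR^d$. The kriging predictions at
$x\in\Omega$ depend only on the restricted kernel.
\end{proof}

\section{Examples of Stable Regularized Learning}\label{sec:Exa}

Each of the following standard examples drops one hypothesis of the
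instability theorems.

\begin{example}\label{exa:Exp}
Let $d=1$ and $K(x,z):=\exp(-\abs{x-z})$. Then
\[
2\norm{f}^2=\int_0^1\left(f'(x)^2+f(x)^2\right)\ud x+f(0)^2+f(1)^2 .
\]
Truncating $f$ at $\pm\norm{y}_\infty$ increases neither $\norm{f}$ nor
$\abs{f-y}$. By uniqueness of the minimizer, $\Lambda_K(\lambda)\leq1$ and
$\Lambda_K(n,0)\leq1$. The latter bound appears in \cite{SZH2013}.
\end{example}

\begin{example}\label{exa:White}
Let $K(x,z):=1$ if $x=z$ and $K(x,z):=0$ otherwise. This function is strictly
positive definite in every dimension. At $n$ distinct inputs, the approximate
solution equals $y(x_i)/(1+n\lambda)$, and it vanishes elsewhere. Thus,
$\Lambda_K(n,\lambda)\leq1$. Here $K$ is discontinuous, and the point
evaluations form an orthonormal set, which is not relatively compact.
\end{example}

\begin{example}\label{exa:Banach}
Let $d<p<\infty$. In Optimization \eqref{eq:RERM}, replace $\Hilbert$ by the
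Sobolev space $W^{1,p}(\Omega)$ with
$\norm{f}^p:=\int_\Omega(\abs{f}^p+\abs{\nabla f}^p)\ud x$. This space is
reflexive and strictly convex. Its point evaluations are relatively compact by
Morrey's embedding and \cite[Lemma 2.2]{Ye2025}. The truncation argument of
Example \ref{exa:Exp} bounds the approximate solution by $\norm{y}_\infty$ for
all inputs and all $\lambda$. By Theorems \ref{Thm:Three} and \ref{Thm:Two},
no RKHS of a continuous strictly positive definite kernel has this property
for $d\geq2$, even up to a constant factor.
\end{example}

\section{Final Remark}\label{sec:final}

For arbitrary inputs, the best stability that a kernel can provide is governed
by the dimension. The optimal growth of the Lebesgue constant of regularized
learning is bounded for $d=1$, polylogarithmic for $d=2$, and of order
$\lambda^{-1/2}$ for $d\geq3$. In the last case, the choice of kernel affects
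only the constant. Better pointwise stability must then come from restricting
the inputs, from changing the estimator, or from passing to a Banach space as
in Example \ref{exa:Banach}.

Two quantitative questions are not settled here. In the plane, Theorems
\ref{Thm:Two} and \ref{Thm:Upper} do not identify the optimal power of
$\log(1/\lambda)$, and our constant $A$ is large. For interpolation, we prove
the lower bounds in Theorems \ref{Thm:Three} (ii) and \ref{Thm:Two} (ii), but
no matching upper bounds in terms of $n$ alone.

\end{document}
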